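# CAN ONE AUDIT MATCH THEM ALL? INSTANCE-OPTIMAL CERTIFICATION OF THE PLURALITY LABEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A label audit decides whether the most probable answer of a language model passes a fixed evaluator, discovering the answers as it samples. The existing cost guarantee is an upper bound for a fixed response distribution as the error level α tends to zero. We construct an anytime-valid audit with no tuning parameters and compare it with the best audit that knows all the response probabilities but not the names of the answers. The ratio of their expected costs tends to one, uniformly over all countable distributions, whenever log(1/α) dominates an iterated logarithm of the inverse gap. At a fixed error level, the ratio is at most of that iterated-logarithmic order, and no single audit can improve this order. The result yields the exact small-error constant, which is strictly below the earlier bound when the winning label has a strong second answer. On an explicit family with K candidate answers, it lowers the cost from at least order K log K to O(K log log K).

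## 1 INTRODUCTION

Self-consistency samples a language model many times and keeps the answer that occurs most often (Wang et al., 2023). Suppose that a fixed evaluator marks each answer PASS or FAIL. The eventual label of the vote is then decided by the largest answer probability within each label. Write $p$ for the larger of these two numbers and $q$ for the smaller.

Anonymous (2026) introduced the problem of certifying this label under continuous monitoring. Their audit, RESOLVE, bets on each discovered answer against its strongest opposite-label rival. Their main cost result, Theorem 4.3, gives for a dense grid of bets

$$
\limsup_{\alpha\downarrow0}\frac{\mathbb E\tau_{\rm RESOLVE}}{\log(1/\alpha)}\le\frac1{\mathcal I(p,q)},\qquad
\mathcal I(p,q)=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}. \tag{1}
$$

This bound has no matching lower bound. It also holds the distribution fixed, so the cost of finding strong answers among many weak ones disappears in the limit. The general theory of optimal power-one tests identifies the best constant in that same limit (Agrawal et al., 2026), and therefore does not capture this cost either. We ask

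*Can one audit, knowing nothing about the response distribution, be as cheap as the best audit designed for that distribution?*

The answer is yes, apart from an unavoidable iterated logarithm. The audit has to use the whole collection of counts. Many answers can jointly prove that some answer is strong before any individual count stands out. Appendix B relates this approach to sparse detection, mode certification and inference on large alphabets.

The contributions are as follows.

- We construct the *profile audit*, which is anytime-valid on every countable answer space.
- We prove a nonasymptotic comparison with the optimal cost of each instance. Its leading constant is one, and it places no condition on the number of answers, their ties or their tails.
- We obtain the exact constant that replaces (1) and determine when the improvement is strict.
- We exhibit an unbounded improvement over RESOLVE at a fixed error level.

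## 2 The Plurality Label and Its Optimal Cost

### 2.1 Responses and Directional Hypotheses

We use the model of Anonymous (2026). Responses $X_1,X_2,\ldots$ are i.i.d. from $P=(p_a)$ on a countable set of categories. A fixed evaluator $h$ labels each category PASS or FAIL.

Fix the label to be certified. Its categories are *candidates*, indexed by $a$. The other categories are *opponents*, indexed by $b$. Let $p$ and $q$ be the largest candidate and opponent masses, with value zero for an empty class. The null is $p\le q$.

An audit is a possibly randomized stopping time at which the label is reported. It has *level* $\alpha$ if its probability of ever reporting is at most $\alpha$ under every countable labelled distribution in the null.

### 2.2 The Benchmark

An audit is *name-blind* if it uses the responses only through the labels $h(X_i)$ and the indicators $\mathbb 1\{X_i=X_j\}$. This formalizes online discovery, in which no answer is singled out before sampling. RESOLVE is name-blind for every choice of bets, weights and cap. For $p>q$, define

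$$
\mathrm{OPT}(P,\alpha)=\inf\{\mathbb E_P\tau':\ \tau'\text{ is name-blind and has level }\alpha\}.
$$

The infimum is taken separately for each $P$. A competitor may therefore be built around the exact lists of candidate and opponent masses. It need not stop under any other alternative.

Throughout, logarithms are natural and

$$
L=\log(1/\alpha),\qquad \Delta=\sqrt p-\sqrt q,\qquad \ell=\log\bigl(e+L+\log(1/\Delta)\bigr).
$$

## 3 The Profile Audit

The audit searches for a null explanation of the observed counts and reports when none remains.

Write $\pi_j(x)=e^{-x}x^j/j!$ and $d(y,x)=y\log(y/x)-y+x$. The one-sided versions of $d$ are $d^+(y,x)=d(y,x)\mathbb 1\{y\ge x\}$ and $d^-(y,x)=d(y,x)\mathbb 1\{y\le x\}$.

**Inspection times.** Request responses at the arrivals of a simulated rate-one Poisson process. At time $t$, the category counts $N_a\sim\mathrm{Poi}(tp_a)$ are independent. Let $M$ be the largest opponent count, or zero if no opponent has appeared. The *profile* is the pair of multisets of positive candidate and opponent counts.

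A *look* is a pair of integers $k\ge2$, $r\ge1$ with $e^{r/k}\ge k$. We call $k$ its resolution. It takes place at time $t=e^{r/k}$ and uses

$$
\kappa=1-1/k,\qquad L_{k,r}=L+2\log(kr)+2.
$$

Every bounded time interval contains finitely many looks.

**Explanations and fit.** An *explanation* is a level $u\in(0,1]$ together with a measure $\nu$ on $(0,u]$ satisfying $\int x\,d\nu\le1$. The level represents the strongest opponent mass, and the measure represents the list of candidate masses. Smooth the candidate profile by setting

$$
Y_j=\sum_a\binom{N_a}{j}\kappa^j(1-\kappa)^{N_a-j}.
$$

The measure $\nu$ *fits* if, for every $j\ge1$,

$$
\Bigl(\sqrt{Y_j}-\sqrt{\textstyle\int\pi_j(\kappa tx)\,d\nu(x)}\Bigr)^2\le\sqrt{2k/j}\,\bigl(L_{k,r}+2\log(j+1)\bigr). \tag{2}
$$

**Scores and reporting.** A fitting explanation is charged for unusually large candidate counts and for an unusually small opponent maximum. Put $V_a=0$ if $N_a=0$. Otherwise let

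$$
V_a=\Bigl[-\log\int e^{-d^+(N_a,tx)}\,d\nu(x)\Bigr]_+ .
$$

The score is $S(u,\nu)=d^-(M,tu)+\sum_aV_a$. The audit reports at the first look at which no fitting explanation satisfies

$$
\kappa S(u,\nu)\le L_{k,r}+2k. \tag{3}
$$

Let $\sigma$ be this time and $\tau(\alpha)$ the number of responses used. The audit is name-blind, and optional stopping gives $\mathbb E\tau(\alpha)=\mathbb E\sigma$. Increasing $\alpha$ can only make it report earlier.

## 4 Statistical Guarantees

### 4.1 Anytime Validity

**Theorem 4.1.** *For every $\alpha\in(0,1)$ and every $P$ with $p\le q$, we have $\mathbb P(\tau(\alpha)<\infty)\le\alpha$.*

Under the null, the true masses supply an explanation that survives all looks with probability at least $1-\alpha$. Appendix A.2 gives the proof. Auditing both labels at level $\alpha/2$ bounds the probability of any false report by $\alpha$.

### 4.2 Response Cost on Every Instance

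The following theorem is the main result.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every countable labelled distribution with $p>q$ and every $\alpha\le1/4$,*

$$
\mathrm{OPT}(P,\alpha)\le\mathbb E_P\tau(\alpha)\le\Bigl\{1+C\Bigl(\frac{\ell}{L}\Bigr)^{1/7}+C\frac{\ell}{L}\Bigr\}\,\mathrm{OPT}(P,\alpha).
$$

The ratio tends to one along every sequence of distributions and levels with $L/\log\log(16/\Delta)\to\infty$. If $\Delta$ is polynomially small in the number $K$ of categories, this requires only $L\gg\log\log K$. It thus covers the range $\log\log K\ll L\lesssim\log K$, in which discovery can be the leading cost.

The order $\ell/L$ cannot be improved at a fixed level. Consider one candidate and one opponent, with masses approaching $1/2$. A single tuned bet on the first discovered candidate gives $\mathrm{OPT}=O(L/\Delta^2)$. However, every level-$\alpha$ test that stops almost surely under all these alternatives has expected cost $\Omega(\Delta^{-2}\log\log(1/\Delta))$ along some sequence $\Delta\to0$ (Farrell, 1964; Agrawal et al., 2026, Theorem 3.2).

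The proof converts a surviving explanation into a lower bound for every competitor. An explanation matches only expected counts, and only approximately. We turn it into a mixture of genuine null distributions that no name-blind level-$\alpha$ audit can reliably separate from $P$ at a slightly earlier time. Appendices A.3 to A.6 give the argument.

### 4.3 Pooled versus Pairwise Evidence

Let $u^\star\in(q,p)$ be the unique solution of $\sum_a(p_a-u)_+=u-q$, where the sum is over candidates. Define

$$
\mathcal I^\star(P)=q\log\frac q{u^\star}+\sum_{a:\,p_a>u^\star}p_a\log\frac{p_a}{u^\star}.
$$

This is the Kullback–Leibler divergence from $P$ to the null obtained by pooling the leading candidates with the strongest opponent. The same pooling appears for a known finite alphabet in Lemma C.6 of Anonymous (2026).

**Corollary 4.3.** *For fixed $P$ with $p>q$,*

$$
\lim_{\alpha\downarrow0}\frac{\mathbb E\tau(\alpha)}{L}=\lim_{\alpha\downarrow0}\frac{\mathrm{OPT}(P,\alpha)}{L}=\frac1{\mathcal I^\star(P)}\le\frac1{\mathcal I(p,q)}.
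$$

*The inequality is strict exactly when a second candidate has mass above $(p+q)/2$. No level-$\alpha$ audit has a smaller constant, even if it knows the names of the categories.*

For candidate masses $0.35,0.35$ and opponent mass $0.30$, the constant falls from about $519$ to about $393$. Appendix A.6 gives the proof.

## 5 Two Examples of Discovery Cost

Take $K$ candidates, of which $m$ have mass $2w$ and the rest have mass $w$. Add one opponent of mass $w$, where $w=1/(K+m+1)$. Both $\mathcal I(p,q)$ and $\mathcal I^\star(P)$ have order $1/K$ for every $1\le m\le K$. Nevertheless, the order of the optimal cost depends on $m$.

**Proposition 5.1.** *Fix $\alpha\le1/4$ and let $K\to\infty$.*

1. *If $m=1$, then $\mathrm{OPT}=\Omega(K\log K)$.*
2. *If $m=\lceil K^{3/4}\rceil$, then $\mathrm{OPT}=O(K)$ and the profile audit costs $O(K\log\log K)$. Uncapped RESOLVE, with its discovery weights $6/(\pi^2j^2)$ and any grid of bets, costs $\Omega(K\log K)$.*

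The first part shows that $L/\mathcal I^\star(P)$ cannot replace $\mathrm{OPT}$ in Theorem 4.2. The second shows that RESOLVE does not satisfy that theorem. Appendix A.7 proves both.

## 6 Discussion

Once $L$ dominates an iterated logarithm, knowing all the response probabilities gives a name-blind audit no first-order advantage. The theorem establishes this without a closed formula for the optimal cost.

The result concerns the number of responses. Its absolute constant is large, and the exponent $1/7$ has not been optimized. Each look involves a convex problem in $\nu$ for each $u$, and we make no claim about running time or performance at small budgets. The benchmark is for open-ended answer spaces, since the nulls in the proof may contain new categories. As in the original problem, responses must be i.i.d. and the evaluator must be fixed.

# APPENDIX

## A PROOFS

We begin with Poisson estimates and validity. We then build the lower bound behind Theorem 4.2 and finish with its consequences. The letters $c,C$ denote positive absolute constants that may change between occurrences. An inequality between laws is an inequality between measures.

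### A.1 Poisson Estimates

The function $d$ is homogeneous of degree one. We also need the following facts.

**Lemma A.1.**

*(a) We have $d(y,x)\ge(\sqrt y-\sqrt x)^2$. If $N$ has mean $x$ and is Poisson or a sum of independent $[0,1]$-valued variables, then $\mathbb P(N\ge y)\le e^{-d^+(y,x)}$ and $\mathbb P(N\le y)\le e^{-d^-(y,x)}$.*

*(b) We have $\pi_j(x)=\pi_j(j)e^{-d(j,x)}$ and $1/3\le\sqrt{j+1}\,\pi_j(j)\le1$. For $y\ge1$, let $\mathsf U_y$ be uniform on the integers $j$ with $\sqrt y\le\sqrt j\le\sqrt y+1$. Then $\mathrm{Poi}(x)\ge c\,e^{-\max_jd(j,x)}\mathsf U_y$, with the maximum over these integers.*

*(c) If $0<x\le y\le y'$, then $d(y',x)\ge d(y,x)+d(y',y)$. The ratio $d(y,x)/(\sqrt y-\sqrt x)^3$ decreases in $y>x$.*

*(d) The function $\sqrt{d^-(y,x)}$ is $2$-Lipschitz in each of $\sqrt y$ and $\sqrt x$.*

*(e) If $\xi$ is a measure on $(0,v]$ with $\int x\,d\xi\le n$, and $y\ge1$, then*

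$$
\int e^{-d^+(y,x)}d\xi(x)\le en\exp\{-(1-1/y)d^+(y,v)\}.
$$

*Proof.* Put $\rho=\sqrt{y/x}$. Then $d(y,x)-(\sqrt y-\sqrt x)^2=2x\rho(\rho\log\rho-\rho+1)\ge0$. The rest of (a) is Chernoff's bound, and (b) follows from Stirling's formula.

In (c), the two sides of the first inequality differ by $(y'-y)\log(y/x)$. The second claim follows because $d(y,x)=4x\int_1^\rho v\log v\,dv$ and $v\log v/(v-1)^2$ decreases for $v>1$.

For (d), when $y<x$, the derivatives of $d$ in $\sqrt x$ and $\sqrt y$ have magnitude at most $4(\sqrt x-\sqrt y)\le4\sqrt d$.

For (e), use $e^{-d^+(y,x)/y}=e^{-d^+(1,x/y)}\le ex$ and the monotonicity of $d^+$ in $x$. □

In particular, every explanation satisfies

$$
V_a\ge(1-1/N_a)\,d^+(N_a,tu)-\log(et)\qquad\text{when }N_a\ge1. \tag{4}
$$

### A.2 Anytime Validity

*Proof of Theorem 4.1.* Fix a look, and let $\nu_P$ place a unit atom at each positive candidate mass.

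*Fit.* By Poisson thinning, $\mathbb EY_j=\int\pi_j(\kappa tx)\,d\nu_P$. Every binomial point probability is at most the reciprocal of the standard deviation. A nonzero summand of $Y_j$ has $N_a\ge j$, so it is at most $\sqrt{2k/j}$. Lemma A.1(a) and a union bound over $j$ give

$$
\mathbb P(\nu_P\text{ does not fit})\le2e^{-L_{k,r}}. \tag{5}
$$

This holds whether or not $P$ is null.

*Score.* Under the null, $(q,\nu_P)$ is an explanation. The maximum $M$ is at least the count of an opponent of mass $q$. Hence $\mathbb P(d^-(M,tq)\ge v)\le e^{-v}$, and $\mathbb Ee^{\kappa d^-(M,tq)}\le k$.

For $v>0$, let $y$ be the least positive integer with $\int e^{-d^+(y,tx)}d\nu_P\le e^{-v}$. Then $\sum_a\mathbb P(V_a\ge v)=\sum_a\mathbb P(N_a\ge y)\le e^{-v}$. By independence,

$$
\mathbb Ee^{\kappa\sum_aV_a}\le\exp\Bigl\{\sum_a\mathbb E(e^{\kappa V_a}-1)\Bigr\}\le\exp\int_0^\infty\kappa e^{\kappa v-v}dv=e^{k-1}.
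$$

Thus $\mathbb Ee^{\kappa S}\le e^{2k}$, and (3) fails with probability at most $e^{-L_{k,r}}$. Summing over looks bounds the error by $3e^{-2}\alpha\sum_{k\ge2,r\ge1}(kr)^{-2}<\alpha$. □

### A.3 Preliminary Cost Bounds

From now on $p>q$. We first record the classical information bound.

**Lemma A.2.** *We have $\mathcal I^\star(P)=\min_{u>0}\{d^-(q,u)+\sum_ad^+(p_a,u)\}\le4\Delta^2$. Every level-$\alpha$ audit has expected cost at least $L/\mathcal I^\star(P)$.*

*Proof.* The objective has derivative $\{(u-q)_+-\sum_a(p_a-u)_+\}/u$. It is minimized at $u^\star$, where its linear terms cancel. Its value at $u=p$ is at most $4\Delta^2$ by Lemma A.1(d).

Lower all candidate masses above $u^\star$ to $u^\star$, and raise a strongest opponent to $u^\star$, adding one if necessary. This gives a null $Q$ with $\mathrm{KL}(P\|Q)=\mathcal I^\star(P)$. Wald's (1945) inequality states that $\mathbb E_P\tau'\cdot\mathrm{KL}(P\|Q)\ge\log(1/\alpha)$ whenever $\mathbb E_P\tau'<\infty$ and $\mathbb P_Q(\tau'<\infty)\le\alpha$. □

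The next lemma controls rare long runs of the profile audit.

**Lemma A.3.** *Let $t_0=C_0e^\ell/\Delta^2$, with $C_0$ a large absolute constant. For every $t\ge0$,*

$$
\mathbb E\tau(\alpha)\le t+2t_0\,\mathbb P(\sigma>t)+\Delta^{-2}.
$$

*Proof.* Consider a look of resolution $2$ at time $t'\ge t_0$, and a candidate $a$ of mass $p$. By Lemma A.1(a,e), except with probability $(1+et')e^{-t'\Delta^2/32}\le e^{-t'\Delta^2/64}$,

$$
\sqrt{N_a}\ge\sqrt{t'p}-\Delta\sqrt{t'}/4,\qquad\sqrt M\le\sqrt{t'q}+\Delta\sqrt{t'}/4.
$$

For any $u$, one of $\sqrt{N_a}-\sqrt{t'u}$ and $\sqrt{t'u}-\sqrt M$ is then at least $\Delta\sqrt{t'}/4$. By (4), every explanation has $S\ge t'\Delta^2/32-\log(et')$. This violates (3) for large $C_0$.

These looks form a geometric sequence starting before $2t_0$. Summing over them gives $\mathbb E(\sigma-2t_0)_+\le\sum_{t'}t'e^{-t'\Delta^2/64}\le\Delta^{-2}$, which implies the claim. □

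Repetition lets us compare different error levels.

**Lemma A.4.** *Suppose that a name-blind test uses a block of responses whose length is independent of them and has mean $n$. Suppose that it reports with probability at least $3/4$ under $P$, and at most $\alpha_0\le1/4$ under every null. Then $\mathrm{OPT}(P,\alpha)\le4n(1+L/L_0)$, where $L_0=\log(1/\alpha_0)$.*

*Proof.* On independent blocks, multiply the factors $\frac12+\mathbb 1\{\text{report}\}/(2\alpha_0)$ until the product reaches $1/\alpha$. Ville's inequality gives level $\alpha$. Under $P$, each log factor is at most $L_0$ and has mean at least $\frac34L_0-\log2\ge L_0/4$. Apply Wald's identity to the log product and to the total length. □

### A.4 Coupling Two Histograms

Close expected histograms need not have close laws. The next lemma shows that a suitable random replacement preserves the law when the replaced items contribute little of the variation.

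Let $(P_x)_{x\in\mathcal X}$ be positive unimodal laws on $\{0,\ldots,H\}$, and let $\nu_1$ be a finite nonzero measure on $\mathcal X$. Consider countably many items with parameters $x_a\in\mathcal X$ and selection probabilities $\theta_a$. Assume that $\sum_a\theta_a$ and $\sum_a(1-P_{x_a}(0))$ are finite. Put

$$
\beta_j=\int P_x(j)\,d\nu_1,\qquad e_j=\sum_a\theta_aP_{x_a}(j)-\beta_j,\qquad\lambda_j=\sum_a(1-\theta_a)P_{x_a}(j).
$$

**Lemma A.5.** *Let $B\ge\max(2,H+1)$ and $\gamma\le1$. Suppose that $|e_j|\le B\sqrt{\beta_j}+\gamma$ for all $j$. Suppose also that, for $j\ge1$,*

$$
P_x(j)\le BP_x(j-1),\qquad\beta_j\le\gamma(1+\lambda_j).
$$

*Select each item independently with probability $\theta_a$. The selected parameters can be replaced by independent random parameters, with laws absolutely continuous with respect to $\nu_1$, so that the following hold.*

*(i) If each item emits a symbol according to its parameter, the law of the histogram changes by at most $CB^5\gamma^{1/4}$ in total variation.*

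*(ii) For every measurable $W$, the expected number of new parameters in $W$ is at least $\nu_1(W)/2-B^4$.*

*Proof. Construction.* Draw $Z_a\sim P_{x_a}$. For a selected item, draw $x_a'$ from the law $P_x(Z_a)\nu_1(dx)/\beta_{Z_a}$, and then draw $Z_a'\sim P_{x_a'}$. For other items, keep $x_a'=x_a$ and $Z_a'=Z_a$. Given the new parameters, the $Z_a'$ are independent with laws $P_{x_a'}$.

For numbers $k_j\in[0,1]$, Cauchy–Schwarz gives

$$
\sum_j|e_j|k_j\le B^2\Bigl(\sum_j\beta_jk_j\Bigr)^{1/2}+B\gamma. \tag{6}
$$

Take $k_j$ to be the probability that a selected item with symbol $j$ lands in $W$. Then $\sum_j\beta_jk_j=\nu_1(W)$. The expected number landing there is at least $\nu_1(W)-B^2\sqrt{\nu_1(W)}-B$, which proves (ii).

*Flow across a cut.* For $1\le i\le H$, let $F_i=\sum_a(\mathbb 1\{Z_a'\ge i\}-\mathbb 1\{Z_a\ge i\})$. The transition from $Z_a$ to $Z_a'$ of a selected item is reversible with respect to $\beta$. Started from $\beta$, it has zero net flow across the cut, and its total crossing mass is

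$$
c_i=2\int P_x(<i)\,P_x(\ge i)\,d\nu_1\le2B\beta_i.
$$

The inequality holds because unimodality bounds one of the two tails by $BP_x(i)$.

The actual starting intensity is $\beta+e$. With $f_i=B^2\sqrt{c_i}+B\gamma$, inequality (6) gives $|\mathbb EF_i|\le f_i$ and $\mathrm{Var}F_i\le c_i+f_i$. Therefore $\mathbb EF_i^2\le CB^6\sqrt\gamma(1+\lambda_i)$.

*Smoothing.* Write the law of each unselected item as a mixture. For each $i$, with probability $\min\{P_{x_a}(i-1),P_{x_a}(i)\}$, the item is a fair coin on $\{i-1,i\}$. Otherwise it follows the remaining nonnegative measure. Let $n_i$ count the coins on $\{i-1,i\}$. It is a sum of independent indicators with mean at least $\lambda_i/B$, so

$$
\mathbb E\frac1{n_i+1}=\int_0^1\mathbb Ev^{n_i}dv\le\int_0^1e^{-(1-v)\lambda_i/B}dv\le\frac{2B}{1+\lambda_i}.
$$

Condition on everything except the values of the coins. The tail counts $\#\{a:Z_a\ge i\}$ are then independent shifted $\mathrm{Bin}(n_i,1/2)$ variables, and they determine the histogram. The new tail counts have additional shifts $F_i$. A unit shift changes $\mathrm{Bin}(n,1/2)$ by its largest point probability in total variation, and this is at most $(n+1)^{-1/2}$. The distance in (i) is thus at most $\sum_i\mathbb E[|F_i|/\sqrt{n_i+1}]$. Cauchy–Schwarz completes the proof. □

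### A.5 From an Explanation to a Null Distribution

If the profile audit has a nonnegligible chance of waiting past a given time, every competitor needs almost that long.

**Proposition A.6.** *There are absolute constants $k_0,C_1$ with the following property. Let $k\ge k_0$ and $L\ge C_1k^7\ell$. If $t\le4t_0$ is the time of a look of resolution $k$ and $\mathbb P(\sigma>t)>e^{-\ell}$, then $\mathrm{OPT}(P,\alpha)\ge(1-7/k)t$.*

*Proof.* Steps 1 and 2 fix an explanation and record two comparisons. Steps 3 to 5 replace almost all large candidates at negligible cost. Steps 6 and 7 handle the remaining candidates and one opponent, at a cost controlled by the score. Step 8 combines these changes.

**Parameters.** Set

$$
\varepsilon=1/k,\qquad R=e^{\ell/\varepsilon^2},\qquad\delta^2=A\log R/\varepsilon,\qquad D=200\delta/\varepsilon.
$$

We choose the large absolute constants $A$, $k_0$ and $C_1$ in this order. The constants $c,C$ do not depend on them. We may assume that $R$ is as large as needed and that $D^2$, $L$, $\log t$ and $1/\varepsilon$ are at most $\sqrt R$.

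The symbol $\gamma$ denotes any nonnegative quantity bounded by $R^{C-cA}$. It may absorb factors $R^C$ and square roots. For large $A$, it is below any fixed power of $1/R$.

Put $s_0=1+3\varepsilon$, $s_1=1+4\varepsilon$, $s=s_1/\kappa$ and $n=t/s$. Measure time in units of $n$, so that a category has intensity $x_a=np_a$. The look occurs at time $s$, and condition (2) concerns time $s_1$. We will examine competitors at time $1-\varepsilon$.

For a measure $\xi$, write $\Pi_v\xi(j)=\int\pi_j(vx)\,d\xi(x)$ and $\Pi=\Pi_1$.

**Step 1. Fixing an explanation.** Let $M^\star$ be the largest integer with $\mathbb P(M\ge M^\star)\ge1/R$. Consider the event that

- $\nu_P$ fits,
- $M\le M^\star$, and
- each of the $\lfloor R\rfloor$ heaviest candidates has $|\sqrt{N_a/s}-\sqrt{x_a}|\le\delta$.

By (5) and Lemma A.1(a), its complement has probability at most $2e^{-L}+1/R+2Re^{-\delta^2}<e^{-\ell}$. Some outcome in this event therefore has a fitting explanation satisfying (3). Fix that outcome and explanation. The numbers $V_a$, $S$, $y_a=N_a/s$ and $y_0=M^\star/s$ are now deterministic.

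Multiply the masses in the explanation by $n$, and call its rescaled level $u_0$. Set $u=(\sqrt{u_0}+1)^2\le4n$. Let $\nu$ be the rescaled measure with an extra unit atom at $u$. Then $\int x\,d\nu\le5n$, and

$$
s\,d^-(y_0,u_0)+\sum_aV_a\le S\le2L,\qquad\kappa S\le L+C\log R, \tag{7}
$$

$$
\int e^{-s\,d^+(y_a,x)}d\nu\ge e^{-V_a}\qquad\text{if }y_a>0. \tag{8}
$$

Applying (4) and (7) to the heaviest candidate shows that every candidate has $\sqrt{x_a}\le\sqrt u+R$.

Let $y_\ast$ be the least $y\ge u$ with $\int e^{-s_1d(y,x)}d\nu\le1$. The integral is continuous in $y$, and Lemma A.1(e) gives $\sqrt{y_\ast}\le\sqrt u+R$. Define the *isolated* candidates by

$$
J=\{a:\sqrt{x_a}>\sqrt{y_\ast}+2\delta\}.
$$

If $a\in J$ is among the $\lfloor R\rfloor$ heaviest, then $\sqrt{y_a}\ge\sqrt{y_\ast}+\delta$. Inequality (8) and Lemma A.1(a,c) give $V_a\ge\delta^2$. Since $\lfloor R\rfloor\delta^2>2L$, all of $J$ lies among these heaviest candidates. Thus

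$$
|J|\le R,\qquad V_a\ge\delta^2\quad\text{and}\quad|\sqrt{y_a}-\sqrt{x_a}|\le\delta\quad(a\in J). \tag{9}
$$

Let $\mu$ place a unit atom at each positive candidate intensity outside $J$. We claim that

$$
\bigl(\sqrt{\Pi_{s_1}\mu(i)}-\sqrt{\Pi_{s_1}\nu(i)}\bigr)^2\le R^C/\sqrt i\qquad(i\ge1). \tag{10}
$$

For $i\le e^{3R}$, this follows because the true measure and the explanation both fit, while adding or deleting one atom changes the transform by at most $i^{-1/2}$. For larger $i$, both transforms are at most $Ce^{R-i/4}$ by Lemma A.1(e).

**Step 2. Two comparisons.** Define

$$
\sqrt{u_1}=\sqrt u+D,\qquad\sqrt{u_2}=\sqrt{u_1}+\delta,\qquad\varphi(x)=\mathbb P\bigl(\mathrm{Poi}(\varepsilon x)\ge\varepsilon u_1\bigr).
$$

We have $\varphi\le\gamma$ on $(0,u]$ and $\varphi\ge7/8$ on $[u_2,\infty)$. Also $\varphi(x)\le x$, so $\varphi\mu$ and $\varphi\nu$ are finite.

Since $(1+\varepsilon/10)^3\le1+\varepsilon/2$, Lemma A.1(c) gives

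$$
d^+(y',x)\le(1+\varepsilon/2)\,d(y,x)\quad\text{if }\sqrt y\ge\sqrt x+D/2\text{ and }\sqrt{y'}\le\sqrt y+10\delta. \tag{11}
$$

Combining this with Lemma A.1(b) for $\mathsf U_{\varepsilon u_1}$ gives

$$
\varphi(x)\ge c\,e^{-(3\varepsilon/2)d(y,x)}\quad\text{if }x\le u\text{ and }\sqrt y\ge\sqrt{u_1}-9\delta. \tag{12}
$$

**Step 3. Replacing the large atoms of $\mu$ in expectation.** Put $\omega_j=\Pi(\varphi\mu+\varphi\nu)(j)$. We construct a function $\theta$ with values in $[0,1]$ and a measure $\nu_1$ such that

$$
\theta\le2\varphi,\quad\theta=1\text{ on }[u_2,\infty),\quad\tfrac34\varphi\nu\le\nu_1\le\tfrac54\varphi\nu,\quad\sum_{j\ge0}\frac{\Pi(\theta\mu-\nu_1)(j)^2}{\omega_j}\le R^C. \tag{13}
$$

The difficulty is that $\theta$ must equal one exactly above $u_2$. A single remaining large candidate would leave the distribution outside the null.

*A weighted form of (10).* For a set $I$ of integers at least $\varepsilon u_1$, let $\varphi_I(x)=\mathbb P(\mathrm{Poi}(\varepsilon x)\in I)$. If $g(x)=\mathbb Ef(\mathrm{Poi}(s_0x))$, then

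$$
\Bigl|\int\varphi_Ig\,d(\mu-\nu)\Bigr|^2\le R^C\int\varphi_I(x)\,\mathbb Ef(\mathrm{Poi}(s_0x))^2\,d(\mu+\nu), \tag{14}
$$

provided that the right side is finite.

To prove this, let $B_i\sim\mathrm{Bin}(i,\varepsilon/s_1)$ and $\psi_i=\mathbb P(B_i\ge\varepsilon u_1)$. By Poisson splitting, the integral on the left is

$$
\sum_{i\ge1}\mathbb E\bigl[f(i-B_i)\mathbb 1\{B_i\in I\}\bigr]\,\Pi_{s_1}(\mu-\nu)(i).
$$

Apply Cauchy–Schwarz to the expectation and then to the sum. This yields (14) with $R^C$ replaced by

$$
\sum_{i\ge1}\psi_i\,\frac{\Pi_{s_1}(\mu-\nu)(i)^2}{\Pi_{s_1}(\mu+\nu)(i)}.
$$

The terms with $|\sqrt{i/s_1}-\sqrt u|\le3R$ sum to at most $R^C$ by (10). Below this range, $\psi_i\le e^{-9\varepsilon R^2}$ and the total intensity is at most $Cn$. Above it, the total intensity is at most $Cne^{-2R^2}$ by Lemma A.1(e). This proves (14).

*An integral formula for second moments.* For $v>0$, any entire function that is real on the real axis can be written $g(z)=\sum_jf(j)\pi_j(vz)$ with real $f$. Integration in polar coordinates about zero gives, for $x>0$,

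$$
\mathbb Ef(\mathrm{Poi}(vx))^2=\frac v{\pi x}\int_{\mathbb C}|g(z)|^2e^{-v|z-x|^2/x}\,d^2z=:\|g\|_{v,x}^2. \tag{15}
$$

Indeed, $|e^{-vz}|^2e^{-v|z-x|^2/x}=e^{-vx-v|z|^2/x}$, and the monomials are orthogonal for this weight.

*Removing sign changes.* Let $f$ have finite support, and put $g(z)=\sum_jf(j)\pi_j(z)$ and $\|f\|_\omega^2=\sum_jf(j)^2\omega_j$. Assume $f\ne0$. For $v\in\sqrt{\varepsilon u_1}+\{0,1,2,\ldots\}$, set

$$
I_v=\{j:v\le\sqrt j<v+1\},\qquad O_v=\{x:|\sqrt{\varepsilon x}-v|<3\}.
$$

The interval $O_v$ lies above $u$. Its center is $x_v=(v^2+9)/\varepsilon$ and its radius is $\rho=6v/\varepsilon$. These satisfy $\rho^2\le36x_v/\varepsilon$ and $\rho\le\varepsilon x_v/30$.

List the zeros $z_i$ of $g$ in $O_v$ with multiplicity, and define

$$
\tilde g(z)=g(z)\prod_i\frac{\rho^2-(z_i-x_v)(z-x_v)}{\rho\,(z-z_i)}.
$$

This function is entire, real on the real axis, and of constant sign on $O_v$. Each factor is a reciprocal Blaschke factor. Hence $|\tilde g|\ge|g|$ in the disc $|z-x_v|<\rho$, and $|\tilde g|\le|g|$ outside it.

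Take $z$ in this disc and $z'$ in the annulus $\rho\le|z'-x_v|\le2\rho$. For every $x>0$,

$$
|z'-x|^2/x\le(1+\varepsilon)|z-x|^2/x+C/\varepsilon^2.
$$

For $x\ge x_v/2$, this follows from $|z-z'|\le3\rho$ and $\rho^2/x\le72/\varepsilon$. For $x<x_v/2$, it follows from $|z-x|\ge14\rho/\varepsilon$.

Circular means of $|\tilde g|^2$ increase with the radius. The area integral of $|\tilde g|^2$ over the disc is therefore at most that of $|g|^2$ over the annulus. By (15),

$$
\|\tilde g\|_{s_0,x}^2\le s_0\bigl(1+e^{C/\varepsilon^2}\bigr)\|g\|_{1,x}^2\le R^C\|g\|_{1,x}^2.
$$

Apply (14) to $\tilde g$. Its constant sign on $O_v$, together with $\nu(O_v)=0$, gives

$$
\int_{O_v}\varphi_{I_v}|g|\,d\mu\le\int_{O_v^c}\varphi_{I_v}|g|\,d(\mu+\nu)+R^C\|f\|_\omega.
$$

The last term is needed only when $\mu(O_v)>0$, which happens for at most $R+4$ values of $v$.

Let $\chi=\sum_v\varphi_{I_v}\mathbb 1_{O_v^c}$. Then $\chi\le\varphi$, and Lemma A.1(a) gives $\chi\le2e^{-4}<1/8$. Summing over $v$ yields

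$$
\int(\varphi-2\chi)|g|\,d\mu\le\int\varphi|g|\,d\nu+R^C\|f\|_\omega.
$$

The coefficient $\varphi-2\chi$ is at least $1/2$ on $[u_2,\infty)$. It is nonnegative where $\varphi\ge1/4$, and it is always at least $-\varphi$. With $\zeta=\varphi\mathbb 1\{\varphi<1/4\}(\mu+\nu)$, we obtain

$$
\frac12\int_{[u_2,\infty)}|g|\,d\mu\le\int|g|\,d\zeta+R^C\|f\|_\omega. \tag{16}
$$

*Duality.* Let $\theta_0$ equal one on $[u_2,\infty)$ and $\varphi$ elsewhere. Thinning represents $g$ at time $s_0$ with no larger second moment. So (14) gives $|\int\varphi g\,d(\mu-\nu)|\le R^C\|f\|_\omega$. Since $0\le\theta_0-\varphi\le1/8$, inequality (16) now implies

$$
\Bigl|\int g\,d(\theta_0\mu-\varphi\nu)\Bigr|\le\frac14\int|g|\,d\zeta+R^C\|f\|_\omega.
$$

Apply the Hahn–Banach theorem in $L^1(\zeta)\oplus L^2(\omega)$. There are a function $|w|\le1/4$ and a sequence $f_0$ with $\|f_0\|_\omega\le R^C$ such that

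$$
\Pi(\theta_0\mu-\varphi\nu-w\zeta)(j)=f_0(j)\,\omega_j\qquad(j\ge0).
$$

The choices $\theta=\theta_0-w\varphi\mathbb 1\{\varphi<1/4\}$ and $\nu_1=(1+w)\varphi\nu$ satisfy (13).

**Step 4. The size of the replacement.** We show that

$$
\omega_j\le6\,\Pi\nu_1(j)+\gamma_j\quad(j\ge0),\qquad\text{where }\gamma_j\ge0\text{ and }\sum_j\gamma_j\le\gamma, \tag{17}
$$

$$
\Pi\nu_1(j)\le\gamma\bigl(\Pi\mu(j)+j^{-1/2}\bigr)\quad(j\ge1). \tag{18}
$$

We use the identity $\sum_i\mathbb P(\mathrm{Bin}(i,1/s_1)=j)=s_1$. By (10), $\Pi_{s_1}\nu(i)\le2\Pi_{s_1}\mu(i)+R^C/\sqrt i$. Thinning gives $\Pi\nu(j)\le2\Pi\mu(j)+R^C/\sqrt j$. Since $\nu_1\le\gamma\nu$, this proves (18).

For (17), split a time interval of length $s_1$ into pieces of lengths $1$, $\varepsilon$ and $3\varepsilon$. Given $i$ arrivals in total, let $T(i,j)$ be the probability of $j$ arrivals in the first piece and at least $\varepsilon u_1$ in the second. Then $\Pi(\varphi\xi)(j)=\sum_{i\ge1}\Pi_{s_1}\xi(i)T(i,j)$. By (10),

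$$
\Pi(\varphi\mu)(j)\le2\Pi(\varphi\nu)(j)+\sum_{i\ge1}r_iT(i,j),\qquad r_i=\min\{\Pi_{s_1}\mu(i),R^C/\sqrt i\}.
$$

Three sets of pairs $(i,j)$ each contribute at most $\gamma$ to $\sum_{i,j}r_iT(i,j)$.

1. Suppose that $\sqrt{i/s_1}<\sqrt{u_1}-\delta$. Then $\sum_jT(i,j)=\psi_i\le\exp\{-\varepsilon(\sqrt{u_1}-\sqrt{i/s_1})^2\}$. Each unit interval of values of $\sqrt{i/s_1}$ carries total $r_i$ at most $R^C$. The contribution is at most $R^Ce^{-\varepsilon\delta^2}$.

2. Suppose that $\sqrt{i/s_1}>\sqrt{y_\ast}+4\delta$. Put $i_0=\lceil s_1(\sqrt{y_\ast}+2\delta)^2\rceil$. The definition of $y_\ast$ gives $\Pi_{s_1}\nu(i_0)\le\pi_{i_0}(i_0)$, so $\Pi_{s_1}\mu(i_0)\le R^C\pi_{i_0}(i_0)$ by (10). Every atom of $\mu$ has $s_1x\le i_0$. Monotonicity of the Poisson likelihood ratio then gives $\Pi_{s_1}\mu(i)\le R^C\pi_i(i_0)$ for $i\ge i_0$. The contribution is at most $R^Ce^{-\delta^2}$.

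3. The other indices $i$ have $\sum_ir_i\le R^C$. Among them, pairs with $|\sqrt j-\sqrt{i/s_1}|>\delta$ contribute at most $R^Ce^{-\delta^2}$.

Any remaining pair has $\sqrt{u_1}-2\delta\le\sqrt j\le\sqrt{y_\ast}+5\delta$. Its existence forces $\sqrt{y_\ast}\ge\sqrt{u_1}-5\delta>\sqrt u$, and hence $\int e^{-s_1d(y_\ast,x)}d\nu=1$. For such $j$, (11), (12) and Lemma A.1(b) give

$$
\Pi(\varphi\nu)(j)\ge\frac c{\sqrt j}\int e^{-(1+2\varepsilon)d(y_\ast,x)}d\nu\ge\frac{c\,e^{\varepsilon D^2/2}}{\sqrt j}\ge\frac{R^C}{\sqrt j}\ge\sum_ir_iT(i,j).
$$

Thus $\Pi(\varphi\mu)(j)\le3\Pi(\varphi\nu)(j)+\gamma_j$ for all $j$, which proves (17).

**Step 5. From expected profiles to their laws.** Lemma A.5 requires few symbols, so we first restrict the counts to a lattice. Let

$$
\mathcal X=\{x>0:|\sqrt x-\sqrt u|\le R\}.
$$

Take $m=1$ if $\sqrt u\le R^3$, and $m=\lfloor\sqrt u/R^2\rfloor$ otherwise. By Markov's inequality, some residue class modulo $m$ carries at most a fraction $3/m$ of both the sum in (13) and $\sum_j\gamma_j$. On this class, (13) and (17) imply

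$$
|m\,\Pi(\theta\mu-\nu_1)(j)|\le R^C\sqrt{m\,\Pi\nu_1(j)}+\gamma. \tag{19}
$$

Let $\Sigma$ consist of the $j\ge0$ in this class with $|\sqrt j-\sqrt u|\le2R$. For $x\in\mathcal X$, let $P_x$ be $\mathrm{Poi}(x)$ conditioned on $\Sigma$. These laws are log-concave along $\Sigma$, and $|\Sigma|\le R^C$. Moreover, $P_x(j+m)/P_x(j)\le(x/(j+1))^m\le R^C$ for either choice of $m$.

The conditioning has two further properties:

$$
m\pi_j(x)=P_x(j)\bigl(1+O(xe^{-10R})\bigr)\quad(j\in\Sigma), \tag{20}
$$

and thinning $P_x$ with retention probability $1-\varepsilon$ gives a law within $O(xe^{-10R})$ of $\mathrm{Poi}((1-\varepsilon)x)$ in total variation.

To see both, suppose first that $m>1$. Then $\varepsilon x/m^2\ge\varepsilon R^4/4$. Fourier inversion modulo $m$ shows that $\mathrm{Poi}(\varepsilon x)$ lies in each residue class with probability $(1+O(e^{-\varepsilon R^4}))/m$. Apply this to the discarded part of the count, which is independent of the retained part. For every $m$, the range restriction removes probability at most $Cxe^{-R^2/2}$ by Lemma A.1(a,e). Since $m\le2e^R$, both properties follow.

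Apply Lemma A.5 to the atoms of $\mu$ in $\mathcal X$, with $\theta_a=\theta(x_a)$ and with $\nu_1$ restricted to $\mathcal X$. This restriction is nonzero because of the atom at $u$. We check the two remaining hypotheses, indexing symbols by $\Sigma$.

Below $\mathcal X$, we have $\varphi(x)\le exe^{-\varepsilon R^2/2}$. Together with (20), this shows that $\beta_j$ and $e_j$ differ from $m\Pi\nu_1(j)$ and $m\Pi(\theta\mu-\nu_1)(j)$ by $O(e^{-5R})$. Thus (19) gives $|e_j|\le R^C\sqrt{\beta_j}+\gamma$.

Now take $j\ge1$ in $\Sigma$. If $\sqrt j<\sqrt u-R/2$, split the integral for $\beta_j$ at $\sqrt x=\sqrt u-R/4$. On both parts $\varphi(x)\pi_j(x)\le exe^{-\varepsilon R^2/32}$, so $\beta_j\le\gamma$. Otherwise, atoms below $\mathcal X$ contribute $O(e^{-5R})$ to $m\Pi\mu(j)$. Since $m\le\sqrt j$, inequality (18) gives $\beta_j\le\gamma(1+\lambda_j+\beta_j+|e_j|)$. Using $|e_j|\le\beta_j+R^C$, we obtain $\beta_j\le\gamma(1+\lambda_j)$.

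The lemma therefore applies with $B=R^C$. Let $\xi$ be the resulting random list of intensities, together with the atoms of $\mu$ below $\mathcal X$ and the members of $J$ with $x_a\le u_2$. Put $J'=\{a\in J:x_a>u_2\}$. This list has three properties.

- **(P1)** Every intensity in $\xi$ is at most $u_2$, and their sum is finite almost surely.
- **(P2)** At time $1-\varepsilon$, the profile law of $\xi$, averaged over $\xi$, is within $\gamma$ of the profile law of the true candidates outside $J'$.
- **(P3)** For each fixed measurable $W\subseteq\mathcal X$, with probability at least $1-\gamma$, the number $\xi(W)$ of entries in $W$ is at least $\nu_1(W)/4-R^C$.

Property (P1) follows from (13). For (P2), thin the two lattice histograms. The thinning errors sum to $O(n^2e^{-10R})$ in expectation, because the expected number of replacements is at most $2n$ and each has intensity at most $4n$. Property (P3) follows from Lemma A.5(ii) and Lemma A.1(a).

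**Step 6. Paying for the isolated candidates.** Put $\vartheta=(1+3\varepsilon)/s<1$, and fix $a\in J'$. By (9), $y_a\ge u_1$.

In (8), intensities with $d(y_a,x)>R^2$ contribute at most $5ene^{-\varepsilon R^2}\le e^{-V_a}/2$. The other intensities lie in $\mathcal X\cap(0,u]$. Partition them into at most $R^C$ cells on which $d(y_a,x)$ varies by at most one and $\sqrt x$ varies by at most $R^{-3}$. Some cell $W_a$ satisfies

$$
\nu(W_a)e^{-sd_a}\ge R^{-C}e^{-V_a},\qquad d_a=\sup_{x\in W_a}d(y_a,x)\ge D^2.
$$

Call $\xi$ *good* if the bound in (P3) holds for all these cells. This has probability at least $1-\gamma$.

For good $\xi$, choose disjoint groups of $\lfloor\xi(W_a)/R\rfloor$ entries from the respective cells. Since $|J'|\le R$, this can be done greedily in increasing order of $\xi(W_a)$. Add to each group one new candidate with intensity in $W_a$. The group size is now $G_a\ge R^{-C}\max\{1,\nu_1(W_a)\}$. By (12) and (13),

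$$
\begin{aligned}
G_ae^{-(1+\varepsilon/2)d_a}&\ge R^{-C}\max\{1,\nu(W_a)\}\,e^{-(1+2\varepsilon)d_a}\\
&\ge R^{-C}e^{\varepsilon D^2}\bigl(\nu(W_a)e^{-sd_a}\bigr)^{\vartheta}\ \ge\ 2e^{-\vartheta V_a}.
\end{aligned}
$$

Let $Q_a$ be $\mathrm{Poi}((1-\varepsilon)x_a)$ conditioned on $|\sqrt j-\sqrt{(1-\varepsilon)x_a}|\le\delta$. For $x\in W_a$, Lemma A.1(b), (9) and (11) give

$$
\mathrm{Poi}((1-\varepsilon)x)\ge\tfrac12e^{-(1+\varepsilon/2)d_a}Q_a\ge\eta_aQ_a,\qquad\eta_a=e^{-\vartheta V_a}/G_a.
$$

Each member of group $a$ can therefore be regarded as drawing its count from $Q_a$ with probability $\eta_a$, and from a residual law otherwise. By (9), $\sum_aG_a\eta_a\le\gamma$. The probability that exactly one member of every group draws from $Q_a$ is thus at least $\frac12\exp(-\vartheta\sum_{J'}V_a)$.

Condition on this event and on the members that make these draws. They stand in for the true candidates in $J'$, with total variation error at most $\gamma$. The residual laws cause total error at most $\sum_aG_a\eta_a$. If the drawing member is an original entry of $\xi$, the added candidate stands in for that entry. This costs at most $R^{-3}$ per group, by the Hellinger bound $\mathrm{TV}(\mathrm{Poi}(x),\mathrm{Poi}(x'))\le|\sqrt x-\sqrt{x'}|$.

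Consequently, the profile law of the enlarged list dominates $\frac12\exp(-\vartheta\sum_{J'}V_a)$ times a probability law. That law is within $R^{-2}+\gamma$ of the profile law of $\xi$ together with the true candidates in $J'$. All intensities in the enlarged list are at most $u_2$.

**Step 7. Paying for one opponent.** Fix a name-blind level-$\alpha$ audit $\tau'$, and feed it the Poisson arrivals in order. Let $\Psi$ be its conditional probability of reporting by time $1-\varepsilon$, given the profile at that time.

Given the counts, the arrival order is uniform. So $\Psi$ is the same function for all lists of intensities. Under any null list with finite total intensity, the responses are i.i.d. from the normalized list. Hence $\mathbb E\Psi\le\alpha$ under every such list.

Suppose, for a contradiction, that $\mathbb E_P\Psi\ge\varepsilon$. We construct a law $\widetilde P$ for the opponent counts and change one opponent intensity so that:

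- $\mathbb E\Psi\ge\varepsilon^2/4$ under $\widetilde P$ and the true candidates;
- some opponent has intensity at least $u_2$; and
- the new opponent count law dominates $\exp\{-(1+\varepsilon)d^-(y_0,u_0)-CD^2/\varepsilon\}\widetilde P$.

*Case 1: a heaviest opponent $b$ has $\sqrt{x_b}\ge\sqrt{y_0}-D$.* If there is no opponent, use one of intensity zero. Let $\widetilde P$ condition its count on $|\sqrt j-\sqrt{(1-\varepsilon)x_b}|\le\delta$. This changes $\mathbb E\Psi$ by at most $\gamma$.

Replace $x_b$ by $\max(x_b,u_2)$. By Lemma A.1(b), the probability of each retained $j$ is multiplied by at least $e^{-d^-(y',u_2)}$, where $y'=j/(1-\varepsilon)$. Here $\sqrt{y'}\ge\sqrt{y_0}-D-2\delta$.

*Case 2: every opponent has $\sqrt{x_b}<\sqrt{y_0}-D$.* The definition of $M^\star$ gives $\sum_be^{-s\,d(y_0,x_b)}\ge1/R$. Put $\mathsf U=\mathsf U_{(1-\varepsilon)y_0}$. Lemma A.1(b) and (11) give

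$$
\mathrm{Poi}((1-\varepsilon)x_b)\ge\eta_b\mathsf U,\qquad\eta_b=R^2e^{-s\,d(y_0,x_b)}.
$$

In particular, $\eta_b\le1$ and $\sum_b\eta_b\ge R$. Choose finitely many opponents with $\sum\eta_b\in[1/\varepsilon,2/\varepsilon]$. The probability that none of them draws from $\mathsf U$ is at most $e^{-1/\varepsilon}\le\varepsilon/2$. Hence

$$
\sum_b\eta_b\,\mathbb E[\Psi\mid b\text{ draws from }\mathsf U]\ge\varepsilon/2.
$$

For some $b$, this conditional expectation is at least $\varepsilon^2/4$. Let $\widetilde P$ be the corresponding conditional law, and replace $x_b$ by $\max(y_0,u_2)$. By Lemma A.1(b), its new count law dominates $ce^{-d^-(y_0,u_2)}\mathsf U$.

In both cases, Lemma A.1(d) bounds the logarithmic loss by

$$
C+\bigl(\sqrt{d^-(y_0,u_0)}+CD\bigr)^2\le(1+\varepsilon)\,d^-(y_0,u_0)+CD^2/\varepsilon.
$$

**Step 8. Conclusion.** For each good $\xi$, combine the candidates of Step 6 with the opponents of Step 7. Every candidate intensity is at most $u_2$, and some opponent intensity is at least $u_2$. This is a null list.

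Multiply the two dominations and average over good $\xi$. Using (P2), (7) and $1+\varepsilon\le\vartheta s$, we obtain

$$
\alpha\ge\tfrac12e^{-\vartheta S-CD^2/\varepsilon}\bigl(\varepsilon^2/4-R^{-2}-\gamma\bigr).
$$

The last factor is at least $\varepsilon^2/8$. Also $\vartheta\le(1-\varepsilon/2)\kappa$. Taking logarithms and using (7) again gives

$$
L\le(1-\varepsilon/2)L+CA\ell/\varepsilon^6.
$$

This contradicts $L\ge C_1\ell/\varepsilon^7$ once $C_1>2CA$.

Every competitor therefore reports by the original time $(1-\varepsilon)n$ with probability less than $\varepsilon$. Its expected reporting time equals $\mathbb E\tau'$, because the clock is independent of the responses. Thus $\mathbb E\tau'\ge(1-\varepsilon)^2n\ge(1-7\varepsilon)t$. □

### A.6 Response Cost

*Proof of Theorem 4.2.* The lower inequality follows from Theorem 4.1 and the definition of $\mathrm{OPT}$.

First suppose that $L\ge C_1k_0^7\ell$, and take $k=\lfloor(L/(C_1\ell))^{1/7}\rfloor$. Let $t$ be the first look time of resolution $k$ strictly after $\mathrm{OPT}/(1-7/k)$. Lemma A.2 gives $\mathrm{OPT}\ge L/(4\Delta^2)\ge2k$, so $t\le(1+C/k)\mathrm{OPT}$.

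If $t>4t_0$, Lemma A.3 applied at time zero gives $\mathbb E\tau(\alpha)\le t$. Otherwise, Proposition A.6 gives $\mathbb P(\sigma>t)\le e^{-\ell}$. Lemma A.3 then yields

$$
\mathbb E\tau(\alpha)\le t+C\Delta^{-2}\le(1+C/k+C/L)\,\mathrm{OPT}.
$$

This proves the theorem in the first range.

Now suppose that $L<C_1k_0^7\ell$. Put $L'=C_2\ell$ and $\alpha'=e^{-L'}$. The value of $\ell$ at level $\alpha'$ is at most $\ell+\log(1+C_2)$. For a large absolute $C_2$, we therefore have $\alpha'<\alpha$, and $\alpha'$ lies in the first range.

A level-$\alpha$ competitor with mean cost $n$ reports within $\lfloor4n\rfloor$ responses with probability at least $3/4$. Lemma A.4 gives $\mathrm{OPT}(P,\alpha')\le16(1+L'/L)\mathrm{OPT}(P,\alpha)$. By monotonicity in the level,

$$
\mathbb E\tau(\alpha)\le\mathbb E\tau(\alpha')\le C\,\mathrm{OPT}(P,\alpha')\le C(\ell/L)\,\mathrm{OPT}(P,\alpha).\qquad\square
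$$

*Proof of Corollary 4.3.* Lemma A.2 supplies the lower bound for all audits.

For the upper bound, fix $k$ and let $F=\{a:p_a>u^\star\}$, a finite set. As $t\to\infty$, Lemma A.1(a,e) gives $N_a/t\to p_a$ and $M/t\to q$ in probability.

The expression $y\log v-(v-1)x$ is at most $d^+(y,x)$ for $v\ge1$, and at most $d^-(y,x)$ for $v\le1$. Use $v=p_a/u^\star$ and $v=q/u^\star$. The linear terms cancel, so for every $u$,

$$
d^-(M,tu)+\sum_{a\in F}d^+(N_a,tu)\ge M\log\frac q{u^\star}+\sum_{a\in F}N_a\log\frac{p_a}{u^\star}=t\bigl(\mathcal I^\star+o_{\mathbb P}(1)\bigr).
$$

If $q=0$, then $M=0$ and its term is zero. By (4), the same asymptotic lower bound holds for the scores of all explanations simultaneously.

The audit thus reports by the first look of resolution $k$ after $L/(\kappa^2\mathcal I^\star)$ with probability tending to one. Since $t_0=O(L)$ at fixed $P$, Lemma A.3 gives $\limsup\mathbb E\tau(\alpha)/L\le e^{1/k}/(\kappa^2\mathcal I^\star)$. Let $k\to\infty$.

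Finally, $\mathcal I(p,q)=\min_u\{d^-(q,u)+d^+(p,u)\}$, with unique minimizer $(p+q)/2$. The objective in Lemma A.2 adds nonnegative terms. They all vanish at this point exactly when no second candidate exceeds it. □

### A.7 The Two Examples

*Proof of Proposition 5.1.*

*One strong candidate.* Use Poisson time, and compare $P$ with the null list in which all $K+1$ intensities equal $w$. A name-blind audit behaves identically for every position of the strong candidate. We may therefore choose that position uniformly.

At time $t$, the $\chi^2$ divergence of this mixture from the null is $(e^{tw}-1)/K$. It tends to zero at $t=\log K/(2w)$. Every competitor reports by then with probability at most $\alpha+o(1)$, which proves the first claim.

*Many strong candidates.* Sample for Poisson time $t=B/w$, where $B$ is a large constant. Let $f$ be the combination of falling factorials with

$$
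\mathbb Ef(\mathrm{Poi}(x))=x(x-B)^2(x-3B/2).
$$

Since $f(0)=0$, its second moment is $O(x)$ for $x\le2B$. Report if $M\le5B/4$ and $\sum_af(N_a)\ge mB^4/2$.

Under $P$, the sum has mean $mB^4$ and variance $O(K)=o(m^2)$. Under a null with $tq\le3B/2$, it has nonpositive mean and variance $O(K)$. Under a null with $tq>3B/2$, the condition on $M$ holds with probability at most $e^{-cB}$. Under $P$, that condition fails with probability at most $e^{-cB}$.

Both errors are thus below $1/4$ for large $B$ and $K$. Lemma A.4 gives $\mathrm{OPT}=O(K)$, and Theorem 4.2 gives the bound for the profile audit.

*RESOLVE.* Its $j$th account has weight $6/(\pi^2j^2)$. It is an average of products $(1+\lambda)^{N}(1-\lambda)^{N'}$ with $0<\lambda<1$. Here $N$ and $N'$ count the $j$th discovered candidate and the opponent after that discovery. Unopened accounts equal one.

Freeze every strong candidate's account at one. The resulting mixture is a nonnegative martingale starting at one. It reaches $1/\alpha-1$ with probability at most $1/3$.

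For $j\le K/2$, the $j$th discovery is strong with probability at most $4m/K$. Later discoveries have total weight $O(1/K)$. Given its discovery, the maximum of a strong account over $n$ further responses has mean at most $\mathbb E2^N=(1+2w)^n$.

For $n=\lfloor\log K/(16w)\rfloor$, the weighted sum of these maxima therefore has mean $O(K^{-1/8})$. It reaches one with probability $o(1)$. RESOLVE thus reports within $n$ responses with probability at most $1/3+o(1)$, and its expected cost is $\Omega(K\log K)$. □

## B EXTENDED RELATED WORK

### B.1 Labels, Modes and Sequential Cost

The label target and its online-discovery formulation are due to Anonymous (2026), the closest earlier work. CITE (Ota et al., 2026) certifies a supplied answer as the unique mode. Its cost is minimax up to logarithmic factors when the modal mass is bounded away from zero. Anand Jain et al. (2022) attain the optimal small-error constant for mode identification at a fixed finite distribution.

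Agrawal et al. (2026) give general lower bounds for power-one tests and conditions for attaining them. The constant in Corollary 4.3 is of this classical information-projection type. What Theorem 4.2 adds is uniformity in the distribution, including instances where the projection underestimates the optimal name-blind cost by an unbounded factor.

### B.2 Instance Optimality and Collective Evidence

Comparison with the best symmetric procedure follows competitive distribution testing (Acharya et al., 2012). Blanc et al. (2025) obtain a polylogarithmic competitive ratio for uniformity tracking. Related permutation benchmarks occur in best-arm identification (Simchowitz et al., 2017; Yao et al., 2026), where the learner chooses what to sample.

The contrast in Section 5 comes from sparse-mixture detection (Ingster, 1997; Donoho and Jin, 2004; Arias-Castro and Wang, 2015). Its hidden-coordinate lower bound also appears in min-entropy estimation (Adibi and Krysta, 2026). Kaufmann et al. (2018) pool evidence across arms when testing an extreme mean. In the present problem, both the background masses and the level to be exceeded are unknown.

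### B.3 Sources of the Tools

Fitting Poisson mixtures to profiles, and using duality to relate estimators to indistinguishable instances, are central ideas of Valiant and Valiant (2011). Optimizing over a confidence set of mixing measures follows Ignatiadis and Wager (2022). The candidate score resembles a truncated product of p-values (Zaykin et al., 2002).

Identity (15) is a form of the Bargmann (1961) isometry. The fair coins in Lemma A.5 are the Bernoulli-part decomposition used for local limit theorems (McDonald, 1979). The residue-class argument is a Poisson analogue of lattice smoothing (Micciancio and Regev, 2007).

Han and Niles-Weed (2024) compare permutation mixtures with their i.i.d. counterparts, with bounds that grow with the capacity and diameter of the family. Our lower bound needs a vanishing distance from one fixed list of masses, which Lemma A.5 supplies by direct coupling.
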